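# Exact Alignment at the Minima of Two-Encoder Contrastive Losses in Normalized Spaces with Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-encoder models such as CLIP are trained to bring paired features together, yet trained models show a modality gap. It has been open whether the loss itself prefers such a gap. At a finite scale factor $\gamma$, its global minimizers were known to be aligned only when the number of pairs $N$ is at most $d+1$, where $d$ is the feature dimension. In this paper, we observe that the misalignment of a pair enters the loss as a classifier bias. It can therefore help only a sample whose positive and negative gradient weights are unbalanced. By bounding this imbalance, we prove that every global minimizer of the CLIP loss is exactly aligned for all $\gamma$ when $N\le e^{(d-1)/12}$, and for all $N$ when $\gamma\le 3(d-1)/7$. With infinitely many negatives, we prove for all $d\ge2$ and $\gamma>0$ that the aligned uniform distribution is the unique minimizer, which settles the two-encoder version of the alignment and uniformity problem. Finally, a binary cross-entropy loss with learnable per-sample biases has only aligned minimizers, for all $N$, $d$ and $\gamma$.

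## 1 Introduction

In multimodal learning, two encoders map an image and its caption to unit vectors $u_i$ and $v_i$. CLIP (Radford et al., 2021) trains them with a symmetric cross-entropy (CE) loss on the scores $\gamma u_i^\top v_j$. One might expect the best solution to have $u_i=v_i$. Trained models instead keep the two kinds of features apart, a phenomenon called the **modality gap** (Liang et al., 2022).

The gap could be left over from optimization, or it could be a property of the best solution. The second possibility is plausible, since separating the modalities lowers the negative scores together with the positive ones. Deciding between the two requires knowing the global minimizers. For $N\le d+1$ they form an aligned regular simplex. For larger $N$ they are generally unknown, so alignment has to be proved without identifying them.

Our starting point is the role of classifier biases in Li et al. (2026). In their analysis of the normalized CE and binary cross-entropy (BCE) losses, a stationary bias balances the weight on the positive score against the total weight on the negative scores. The biases then cancel from their lower bound, and what remains forces features and classifier vectors to coincide.

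CLIP has no biases, but we show that *misalignment acts as one*. The question thus becomes how far a global minimizer can be from this balance. The main contributions are as follows.

- We prove that every global minimizer of the CLIP loss is exactly aligned, at every scale factor, for up to $e^{(d-1)/12}$ pairs. The previous range was $N\le d+1$. When $\gamma\le 3(d-1)/7$, there is no restriction on $N$.
- We determine the minimum and the unique minimizer of the two-encoder loss with infinitely many negatives, in every dimension and at every scale factor. This answers a question left open by Koromilas et al. (2026).
- We prove that BCE with a learnable bias for each sample on each side has only aligned minimizers, with no condition relating $N$, $d$ and $\gamma$.

For the finite CLIP loss one range remains undecided, in which $N$ is exponential in $d$ and $\gamma$ is also at least linear in $d$. Section 5 states it precisely.

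## 2 Related Works

**Modality gap.** Liang et al. (2022) relate the gap to initialization and temperature. Fahim et al. (2024) and Mager et al. (2026) attribute it to the two-encoder loss and its training dynamics. Cai et al. (2026) identify a cross-modal divergence term in the large-batch loss that favors separation. Bangachev et al. (2025) show that configurations with a gap can approach zero loss when $\gamma$ grows without bound. They also point out that earlier theory misses the practical regime $d\ll N\ll 2^d$. We study exact minimizers at finite $\gamma$.

**Minima of normalized losses.** Lu and Steinerberger (2022) prove that the aligned simplex is optimal for $N\le d+1$, and Li et al. (2026) treat CE and BCE with biases in the same range. Cho et al. (2024) treat $N=2d$ under assumptions that include alignment. In the limit $\gamma\to\infty$, alignment is known for $d=2$ or $N\le d+1$ (Jiang et al., 2024) and for $d+2\le N\le 2d$ (Alcala et al., 2026).

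**Alignment and uniformity.** With infinitely many negatives and one shared encoder, Wang and Isola (2020) show that aligned uniform features are optimal. Their setting gives the two views the same feature distribution. For two encoders, Koromilas et al. (2026) work with the optimal value among aligned pairs, and remark that unaligned pairs might attain a smaller value. Theorem 2 shows that they cannot.

**Techniques.** Our sum and difference variables are those of Minty (1962). Our relaxed problem extends the double-constant embedding model of Lee et al. (2024) to arbitrary directions and a separate gap for each pair. Replacing one point by a copy of another is Zykov's (1949) symmetrization. The one-encoder case of Theorem 2 is closely related to the maximum diversity theorem of Leinster and Meckes (2016).

## 3 Preliminaries

Throughout, $d\ge2$, $N\ge2$ and $\gamma>0$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\omega$ its uniform probability measure. We use the unconstrained feature model, so $U=(u_i)_{i=1}^N$ and $V=(v_i)_{i=1}^N$ range freely over $\mathbb S^N$. Write $S_{ij}=u_i^\top v_j$. We call $(U,V)$ **aligned** if $u_i=v_i$ for all $i$.

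### 3.1 CE for Two Encoders

For a square score matrix $S$ and a batch size $2\le B\le N$, let

$$
f(S)=\sum_i\log\sum_j e^{\gamma(S_{ij}-S_{ii})},\qquad
f_B(S)=\binom{N-2}{B-2}^{-1}\sum_{I\subseteq[N],\,|I|=B}f(S_{I\times I}).
$$

Up to a positive constant, the expected CLIP loss on a random batch is

$$
\mathcal L^B_{\rm ce}(U,V)=\tfrac12\big(f_B(S)+f_B(S^\top)\big). \tag{1}
$$

The full-batch loss is $\mathcal L_{\rm ce}=\mathcal L^N_{\rm ce}$.

With infinitely many negatives, the loss depends on the joint law $\pi$ of a pair $(u,v)$. For an independent copy $(u',v')$, define

$$
\mathcal L^{\to}(\pi)=\mathbb E_{u,v}\log\mathbb E_{v'}\,e^{\gamma u^\top(v'-v)}. \tag{2}
$$

Define $\mathcal L^{\leftarrow}$ by exchanging the modalities, and put $\mathcal L^\infty=(\mathcal L^\to+\mathcal L^\leftarrow)/2$. If $\pi_N$ is the empirical law of the pairs $(u_i,v_i)$, then

$$
\mathcal L_{\rm ce}(U,V)/N=\log N+\mathcal L^\infty(\pi_N). \tag{3}
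$$

### 3.2 BCE for Two Encoders

The BCE loss of Li et al. (2026) gives each classifier vector its own bias. With two encoders, each side serves as the classifier of the other, so we give both sides biases $b,b'\in\mathbb R^N$. With $\ell(t)=\log(1+e^t)$, let

$$
\mathcal L_{\rm bce}(U,V,b,b')=\sum_i\ell(-t_{ii})+\sum_{i\ne j}\ell(t_{ij}),\qquad t_{ij}=\gamma S_{ij}-b_i-b'_j. \tag{4}
$$

### 3.3 Misalignment as a Classifier Bias

Put $s_i=\|u_i-v_i\|/2$. Since $S_{ii}=1-2s_i^2$,

$$
\frac{S_{ij}+S_{ji}}2-S_{ii}=-\frac12(u_i-u_j)^\top(v_i-v_j)+s_i^2-s_j^2. \tag{5}
$$

The first term on the right is symmetric in $i$ and $j$ and measures the separation of the two pairs. After scaling by $\gamma$, the other terms are exactly those that classifier biases $b_j=\gamma s_j^2$ would contribute.

The derivative of the CE loss with respect to such a bias is the weight that a sample puts on its negatives, minus the weight that it receives as a negative. Raising the bias therefore helps only a **hub**, meaning a sample that receives more weight than it gives.

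## 4 Main Theoretical Results

### 4.1 Minima of CE on Finite Datasets

**Theorem 1.** *Every global minimizer of $\mathcal L_{\rm ce}$ is aligned if at least one of the following holds:*

1. *$\gamma\le 3(d-1)/7$;*
2. *$N\le e^{(d-1)/12}$;*
3. *some $z_1,\dots,z_N\in\mathbb S$ satisfy $\sum_{i\ne j}e^{-\gamma(1-z_i^\top z_j)}\le 1/(\gamma+4)$;*
4. *$N\ge N_0(d,\gamma)$, for a finite threshold depending only on $d$ and $\gamma$.*

*Under condition 3, the conclusion holds for $\mathcal L^B_{\rm ce}$ with every batch size $2\le B\le N$.*

*Proof.* We relax the problem and examine the most misaligned pair of a minimizer. Local optimality forces this pair to be a hub, while global optimality limits how strong a hub it can be. The details are in Appendix A.2. ∎

The theorem has the following consequences.

- (**One encoder suffices**) Under any of the four conditions, the minimizers are exactly the configurations $(Z,Z)$ with $Z$ optimal for the one-encoder loss.
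- (**Practical sizes are covered**) For $d=512$, condition 1 allows every $N$ when $\gamma\le219$. Condition 2 allows every $\gamma$ when $N\le3\cdot10^{18}$. CLIP caps $\gamma$ at $100$.
- (**Mini-batches**) For $d=512$ and $N=4\cdot10^8$, Lemma A.1 gives points with pairwise inner products at most $0.3$. At $\gamma=100$ the sum in condition 3 is below $e^{-30}$, so the conclusion holds for every batch size.
- (**Low dimensions**) For any fixed $N$ and $d$, condition 3 holds for all sufficiently large $\gamma$.

### 4.2 Minima of CE with Infinitely Many Negatives

Let $M=\int e^{\gamma(z^\top z'-1)}\,d\omega(z')$. This number lies in $(0,1)$ and does not depend on $z\in\mathbb S$.

**Theorem 2.** *Every probability measure $\pi$ on $\mathbb S\times\mathbb S$ satisfies*

$$
\mathcal L^\to(\pi)\ge\log M .
$$

*Equality holds if and only if $u=v$ almost surely and $v\sim\omega$. The same is true of $\mathcal L^\leftarrow$ and $\mathcal L^\infty$.*

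*Proof.* We symmetrize so that the biases in (5) cancel, and then compare each pair with its midpoint on the sphere. The details are in Appendix A.3. ∎

Theorem 2 assumes nothing about the data or the encoders, and the two marginals may differ. By (3), it also bounds the InfoNCE estimate $\log N-\mathcal L_{\rm ce}/N$ by $\log(1/M)$ on every batch. This bound is sharp as $N\to\infty$.

### 4.3 Minima of BCE

**Theorem 3.** *For all $N$, $d$ and $\gamma$, the loss $\mathcal L_{\rm bce}$ attains its minimum, and every global minimizer is aligned.*

*Proof.* Stationarity of the biases makes each pair form an acute angle. The pairs can then be moved to their midpoints while the biases preserve all positive scores. The details are in Appendix A.4. ∎

**The classifier biases.** In (4), explicit biases supply every adjustment that misalignment could provide through (5). This is why Theorem 3 needs none of the conditions of Theorem 1.

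## 5 Discussion, Limitation, and Future Work

**The remaining range.** We do not decide the full-batch case in which $\gamma>3(d-1)/7$, $e^{(d-1)/12}<N<N_0(d,\gamma)$, and condition 3 fails. We know no misaligned minimizer there. The threshold $N_0$ comes from compactness and is not explicit. For $B<N$, we prove alignment only under condition 3.

**Training and data.** The results concern global minimizers with free features, and we report no experiments. Where Theorem 1 applies, a gap must come from something outside this setting, such as incomplete optimization, restricted encoders or repeated inputs. When the data do not allow aligned uniform features, Theorem 2 gives only a lower bound.

**A shared bias.** Sigmoid losses used in practice often have a single bias. Its stationarity balances the weights only on average over the samples, so Theorem 3 does not cover them.

## 6 Conclusions

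Misalignment between two encoders acts as a per-sample classifier bias. At a global minimum the imbalance that such a bias could exploit is limited, and in the ranges of Theorem 1 it is too small to pay for any gap. With infinitely many negatives, or with explicit per-sample biases in the BCE loss, the minimizers are aligned in every dimension and at every scale factor.

## Appendix A Proof of Theorems

### A.1 Basics

**Lemma A.1.** *If $0<\alpha<1$ and $N\le e^{d\alpha^2/2}$, there are $N$ points of $\mathbb S$ with pairwise inner products at most $\alpha$.*

*Proof.* A cap $\{z:z^\top z_0\ge\alpha\}$ has measure at most $e^{-d\alpha^2/2}$ (Ball, 1997, Lemma 2.2). Fewer than $N$ such caps cannot cover $\mathbb S$, so the points can be chosen one at a time. ∎

**Lemma A.2.** *Let $u,v,u',v'\in\mathbb S$ satisfy $u^\top v\ge0$ and $u'^\top v'\ge0$. Write $(u+v)/2=rz$ and $(u'+v')/2=r'z'$, with $z,z'\in\mathbb S$ and $r,r'\in(0,1]$. Then*

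$$
\tfrac12(u-u')^\top(v-v')\le rr'(1-z^\top z').
$$

*Proof.* Let $y=(u-v)/2$ and $s=\|y\|$, and define $y',s'$ likewise. Then $r^2+s^2=1$ and $r\ge s$, and the same holds for $r',s'$. We have

$$
(u-u')^\top(v-v')=\|rz-r'z'\|^2-\|y-y'\|^2\le 2rr'(1-z^\top z')+(r-r')^2-(s-s')^2 .
$$

Since $|r-r'|(r+r')=|s-s'|(s+s')$ and $r+r'\ge s+s'$, we get $|r-r'|\le|s-s'|$. ∎

The next fact is classical.

**Lemma A.3.** *A finite positive measure $\mu$ on $\mathbb S$ satisfies $\iint e^{\gamma(z^\top z'-1)}d\mu\,d\mu\ge M\mu(\mathbb S)^2$, with equality only if $\mu=\mu(\mathbb S)\omega$.*

*Proof.* Put $\eta=\mu-\mu(\mathbb S)\omega$. The difference of the two sides equals

$$
\iint e^{\gamma(z^\top z'-1)}d\eta\,d\eta=e^{-\gamma}\sum_{k\ge0}\frac{\gamma^k}{k!}\Big\|\int z^{\otimes k}d\eta\Big\|^2 .
$$

This vanishes only if all moments of $\eta$ vanish, which implies $\eta=0$. ∎

**Lemma A.4.** *Let $g$ be convex and differentiable on $\mathbb R^d$, and let $v\in\mathbb S$ satisfy $v^\top\nabla g(u)<0$ for all $u$. Then $g$ has a unique minimizer $u^\star$ on the closed unit ball. It satisfies $u^\star\in\mathbb S$ and $v^\top u^\star>0$.*

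*Proof.* The gradient never vanishes. Hence each minimizer $u$ lies on $\mathbb S$, with $\nabla g(u)=-\lambda u$ for some $\lambda>0$. This gives $v^\top u>0$. The minimizers form a convex subset of $\mathbb S$, so there is only one. ∎

### A.2 Proof of Theorem 1

**The relaxed problem.** Let $r_0=0$ under conditions 1–3, and $r_0=1/\sqrt2$ under condition 4. On the compact set

$$
\mathcal X=\{(x_1,\dots,x_N)\in(\mathbb R^d)^N: r_0\le\|x_j\|\le1\text{ for all }j\},
$$

define, for all $j$ and $l$,

$$
s_j=\sqrt{1-\|x_j\|^2},\qquad T_{jl}=x_j^\top x_l-s_js_l,\qquad F(x)=f_B(T).
$$

The matrix $T$ is symmetric, $|T_{jl}|\le1$, and $T_{jj}=2\|x_j\|^2-1$.

By Lemma A.5 below, together with Lemma A.8 under condition 4, it suffices to show that every global minimizer of $F$ on $\mathcal X$ has all $s_j=0$. Suppose instead that $x$ is a global minimizer and that

$$
s_i=\max_j s_j>0 .
$$

Fix this index $i$ and put $r=\|x_i\|<1$. Note that $T_{ii}\le T_{jj}$ for all $j$.

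For $j\ne l$, define

$$
a_{jl}=e^{\gamma(T_{jl}-T_{jj})},\qquad
P_{jl}=\binom{N-2}{B-2}^{-1}\sum_{I\ni j,l}\frac{a_{jl}}{1+\sum_{h\in I\setminus\{j\}}a_{jh}},
$$

where $I$ ranges over batches of size $B$. The weight given by sample $i$, the weight it receives, and their ratio are

$$
m=\sum_{j\ne i}P_{ij},\qquad \kappa=\sum_{j\ne i}P_{ji},\qquad\rho=\kappa/m .
$$

Write $\langle\cdot\rangle$ for the average over $j\ne i$ with weights $(P_{ij}+P_{ji})/(m+\kappa)$. Fix a $(d-1)$-dimensional subspace orthogonal to $x_i$, and let $x_j^\perp$ be the projection of $x_j$ onto it.

Put $\varepsilon=\gamma/(d-1)$. Lemma A.6 proves

$$
\frac4{1+\rho}\le1+\varepsilon\,\big\langle\|x_j^\perp\|^2\big\rangle, \tag{A.1}
$$

$$
\frac{4r^2}{1+\rho}\le\Big\langle x_i^\top x_j+r^2\frac{s_j}{s_i}\Big\rangle=\Big\langle T_{ij}+\frac{s_j}{s_i}\Big\rangle. \tag{A.2}
$$

For $B=N$, Lemma A.7 proves

$$
\rho+\log\rho\le1+2\log\big(1+\min\{1,e^{2\gamma}/N\}\big). \tag{A.3}
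$$

We derive a contradiction under each condition.

**Condition 1.** Since $1.8+\log1.8>2.387>1+2\log2$, inequality (A.3) gives $\rho<9/5$. Then (A.1) gives $10/7<1+\varepsilon$, which contradicts $\varepsilon\le3/7$.

**Condition 3, for any $B$.** Put $\delta=1/(\gamma+4)$ and $A_j=\sum_{l\ne j}a_{jl}$. For $0\le t\le A_j$, concavity gives

$$
t\,\frac{\log(1+A_j)}{A_j}\le\log(1+t)\le t .
$$

Each pair of indices lies in $\binom{N-2}{B-2}$ batches. Hence, at every point of $\mathcal X$,

$$
\sum_j\log(1+A_j)\le F\le\sum_jA_j .
$$

The upper bound at $(z_1,\dots,z_N)$ shows that $F(x)\le\delta$. The lower bound at $x$ then gives $1+A_j\le e^\delta$ for every $j$, and therefore

$$
e^{-\delta}a_{jl}\le P_{jl}\le a_{jl}.
$$

Since $T_{ii}\le T_{jj}$, we have $a_{ji}\le a_{ij}$, and so $\rho\le e^\delta$.

Also $a_{ij}\le e^{1/4}-1<e^{-1}$, so $T_{ij}\le T_{ii}-1/\gamma$ for $j\ne i$. Substituting this and $s_j\le s_i$ into (A.2) gives $4r^2/(1+\rho)\le2r^2-1/\gamma$. Thus

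$$
\frac1\gamma\le2r^2\,\frac{\rho-1}{\rho+1}\le2\tanh(\delta/2)\le\delta<\frac1\gamma,
$$

a contradiction.

**Condition 2.** We may assume $\gamma>3(d-1)/7$, so that $N^2\le e^{7\gamma/18}$. We verify condition 3.

If $d\ge36$, then $\gamma>15$. Lemma A.1 applies with $\alpha=1/\sqrt6$. The sum in condition 3 is then at most

$$
e^{-\gamma(1-1/\sqrt6-7/18)}\le e^{-\gamma/5}\le\frac1{\gamma+4}.
$$

If $d\le35$, then $N\le e^{(d-1)/12}\le d$, and we take orthonormal points. Since $N\ge2$, we have $d\ge10$ and $\gamma>27/7$. The sum is at most $e^{-11\gamma/18}\le1/(\gamma+4)$.

**Condition 4.** Here $r\ge s_i\ge s_j$ for all $j$. Therefore

$$
2-\frac{x_i^\top x_j}{r^2}-\frac{s_j}{s_i}
=\frac{r^2-x_i^\top x_j}{r^2}+\frac{s_i^2-s_is_j}{s_i^2}
\ge\frac{1-x_i^\top x_j-s_is_j}{r^2}.
$$

The last numerator equals $\frac12\|x_i-x_j\|^2+\frac12(s_i-s_j)^2$, so the right side is at least $\frac12\|x_j^\perp\|^2$. Averaging and using (A.2),

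$$
\big\langle\|x_j^\perp\|^2\big\rangle\le\frac{4(\rho-1)}{1+\rho}.
$$

With (A.1), this gives $3-\rho\le4\varepsilon(\rho-1)$, that is, $\rho-1\ge2/(1+4\varepsilon)$. In particular $\rho>1$, so (A.3) gives $\rho-1\le2e^{2\gamma}/N$. The two bounds conflict once $N>(1+4\varepsilon)e^{2\gamma}$. ∎

**Lemma A.5.** *Suppose every global minimizer of $F$ on $\mathcal X$ lies in $\mathbb S^N$. Let $(U,V)$ minimize $\mathcal L^B_{\rm ce}$, and suppose $(U+V)/2\in\mathcal X$. Then $(U,V)$ is aligned.*

*Proof.* Put $\bar x_j=(u_j+v_j)/2$ and $y_j=(u_j-v_j)/2$. Form $s_j$ and $T$ from $\bar x$, so that $\|y_j\|=s_j$. Then

$$
\tfrac12(S_{jl}+S_{lj})=\bar x_j^\top\bar x_l-y_j^\top y_l\ge T_{jl},
$$

with equality when $j=l$. The function $f_B$ is convex and increases in each off-diagonal entry. Hence

$$
\mathcal L^B_{\rm ce}(U,V)\ge f_B\big(\tfrac12(S+S^\top)\big)\ge F(\bar x).
$$

If $Z\in\mathbb S^N$ minimizes $F$ on $\mathcal X$, then

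$$
F(Z)=\mathcal L^B_{\rm ce}(Z,Z)\ge\mathcal L^B_{\rm ce}(U,V)\ge F(\bar x).
$$

So $\bar x$ also minimizes $F$. Thus $\|\bar x_j\|=1$ and $u_j=v_j$ for every $j$. ∎

**Lemma A.6.** *Inequalities (A.1) and (A.2) hold.*

*Proof.* The function $F$ is a positive multiple of a sum of terms $\log(1+\sum_le^{\theta_{jl}})$, where $\theta_{jl}=\gamma(T_{jl}-T_{jj})$. Let $p_l$ be the softmax weights of one such term. Along a smooth path, its first derivative is $\sum_lp_l\theta'_{jl}$ and its second derivative is

$$
\sum_lp_l\big(\theta''_{jl}+(\theta'_{jl})^2\big)-\Big(\sum_lp_l\theta'_{jl}\Big)^2 .
$$

Dropping the last square and summing over terms,

$$
F'=\sum_{j\ne l}P_{jl}\theta'_{jl},\qquad F''\le\sum_{j\ne l}P_{jl}\big(\theta''_{jl}+(\theta'_{jl})^2\big).
$$

First replace $x_i$ by $x_i+t\xi$, where $\xi$ is a unit vector in the chosen subspace. This is feasible for small $t$ of either sign, and $s_i$ becomes $\sqrt{s_i^2-t^2}$. At $t=0$, for $j\ne i$,

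$$
T'_{ii}=0,\qquad T''_{ii}=4,\qquad T'_{ij}=\xi^\top x_j,\qquad T''_{ij}=s_j/s_i\le1 .
$$

Minimality gives

$$
0\le F''/\gamma\le(m+\kappa)\big\langle1+\gamma(\xi^\top x_j)^2\big\rangle-4m .
$$

Averaging over an orthonormal basis of the subspace proves (A.1).

Next replace $x_i$ by $(1+t)x_i$, which is feasible for small $t\ge0$. At $t=0$ we have $T'_{ii}=4r^2$ and $T'_{ij}=x_i^\top x_j+r^2s_j/s_i$. The condition $F'\ge0$ is the inequality in (A.2). The equality there follows from $r^2+s_i^2=1$. ∎

**Lemma A.7.** *If $B=N$, inequality (A.3) holds.*

*Proof.* We may assume $\rho>1$. Put $D_j=\sum_le^{\gamma T_{jl}}$. Then $P_{jl}=e^{\gamma T_{jl}}/D_j$ for $l\ne j$, and we use the same formula to define $P_{jj}$. The loss of row $j$ is $-\log P_{jj}$.

Choose $k$ minimizing $D_k$, and let $p=P_{kk}$. Since $|T_{jl}|\le1$, we have $p\le\min\{1,e^{2\gamma}/N\}$.

By symmetry of $T$, we have $P_{ji}=P_{ij}D_i/D_j$, and hence $\rho\le D_i/D_k$. In particular $k\ne i$. Using $T_{ii}\le T_{kk}$, we obtain

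$$
P_{ii}\le p/\rho,\qquad \kappa=\rho(1-P_{ii})\ge\rho-p. \tag{A.4}
$$

Now replace $x_i$ by a copy of $x_k$. The new point lies in $\mathcal X$. For $j\notin\{i,k\}$, the loss of row $j$ changes by

$$
\log(1+P_{jk}-P_{ji})\le P_{jk}-P_{ji}\le P_{kj}-P_{ji},
$$

where the last step uses $D_k\le D_j$. By (A.4), these changes sum to at most

$$
(1-p-P_{ki})-(\kappa-P_{ki})=1-p-\kappa\le1-\rho .
$$

Rows $i$ and $k$ each have new loss $-\log p+\log(1+p-P_{ki})$. Their old losses sum to $-\log p-\log P_{ii}$. By (A.4), their total change is at most

$$
2\log(1+p)+\log(P_{ii}/p)\le2\log(1+p)-\log\rho .
$$

Since $x$ is a global minimizer, the total change over all rows is nonnegative. Thus $0\le1-\rho+2\log(1+p)-\log\rho$, which proves (A.3). ∎

**Lemma A.8.** *Fix $d$ and $\gamma$. For all sufficiently large $N$, every global minimizer of $\mathcal L_{\rm ce}$ has $u_j^\top v_j\ge0$ for all $j$, or equivalently $\|u_j+v_j\|/2\ge1/\sqrt2$.*

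*Proof.* We use Theorem 2, whose proof does not depend on Theorem 1. Take any sequence of global minimizers with $N\to\infty$, and let $\pi_N$ be their empirical laws.

The functions $z\mapsto\int e^{\gamma z^\top v}d\pi$ are equicontinuous and at least $e^{-\gamma}$. Weak convergence of measures therefore implies uniform convergence of these functions. The same holds with $u$ in place of $v$, so $\mathcal L^\infty$ is weakly continuous.

Comparing with aligned configurations whose empirical laws tend to $\omega$, and using (3), we get $\limsup\mathcal L^\infty(\pi_N)\le\log M$. By compactness and Theorem 2, $\pi_N$ converges to the aligned uniform law. With $\Phi=e^\gamma M$, it follows that, uniformly in $z\in\mathbb S$,

$$
\frac1N\sum_le^{\gamma z^\top v_l}\to\Phi,\qquad\frac1N\sum_le^{\gamma z^\top u_l}\to\Phi. \tag{A.5}
$$

Deleting one term from either sum does not affect (A.5).

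Now replace pair $j$ by an arbitrary $(u,v)\in\mathbb S\times\mathbb S$. All errors below are uniform in $j$, $u$ and $v$. Row $j$ has loss $\log(N\Phi)-\gamma u^\top v+o(1)$. Compared with deleting pair $j$, the total loss of the other rows increases by

$$
\sum_{l\ne j}\log\bigg(1+\frac{e^{\gamma u_l^\top v}}{\sum_{h\ne j}e^{\gamma u_l^\top v_h}}\bigg)=1+o(1).
$$

The columns behave in the same way. Hence $\mathcal L_{\rm ce}=C_{N,j}-\gamma u^\top v+o(1)$, where $C_{N,j}$ does not depend on $(u,v)$. Since $(u_j,v_j)$ is an optimal choice, $\min_ju_j^\top v_j\to1$. The sequence of minimizers was arbitrary, so the claim follows. ∎

### A.3 Proof of Theorem 2

Let $\nu$ be the law of $v$. If $\nu$ is a point mass, then $\mathcal L^\to(\pi)=0>\log M$. Assume it is not.

**The best response.** For $v\in\mathbb S$, the function $g_v(u)=\int e^{\gamma u^\top(v'-v)}d\nu(v')$ is convex, and

$$
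v^\top\nabla g_v(u)=\gamma\int(v^\top v'-1)\,e^{\gamma u^\top(v'-v)}d\nu(v')<0 .
$$

By Lemma A.4, $g_v$ has a unique minimizer $u^\star(v)$ on $\mathbb S$, and $v^\top u^\star(v)>0$. Uniqueness and compactness make $u^\star$ continuous.

Put $w(v)=1/g_v(u^\star(v))$. By Jensen's inequality,

$$
\mathcal L^\to(\pi)\ge-\int\log w\,d\nu\ge-\log\int w\,d\nu. \tag{A.6}
$$

**Cancelling the biases.** Let $K(v,v')=e^{\gamma u^\star(v)^\top(v'-v)}$, so that $\int K(v,v')\,d\nu(v')=1/w(v)$. Write $(u^\star(v)+v)/2=r(v)z(v)$, with $z(v)\in\mathbb S$ and $0<r(v)\le1$. Primes denote evaluation at $v'$. By Lemma A.2,

$$
\sqrt{K(v,v')K(v',v)}=e^{-\frac\gamma2(u^\star(v)-u^\star(v'))^\top(v-v')}\ge e^{-\gamma rr'(1-z^\top z')}\ge e^{\gamma(z^\top z'-1)}. \tag{A.7}
$$

Apply the AM–GM inequality and (A.7), and then apply Lemma A.3 to the image of the measure $w\,d\nu$ under $z$:

$$
\begin{aligned}
\int w\,d\nu&=\frac12\iint\big(w^2K(v,v')+w'^2K(v',v)\big)\,d\nu\,d\nu\\
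&\ge\iint ww'\,e^{\gamma(z^\top z'-1)}\,d\nu\,d\nu\ \ge\ M\Big(\int w\,d\nu\Big)^2 .
\end{aligned}
$$

Hence $\int w\,d\nu\le1/M$, and (A.6) gives the lower bound.

**Equality.** Suppose $\mathcal L^\to(\pi)=\log M$. Equality in (A.6) implies that $u=u^\star(v)$ almost surely and that $w$ is constant $\nu$-almost everywhere. Equality in Lemma A.3 then shows that $z(v)\sim\omega$.

In particular, $z\ne z'$ for almost every $(v,v')$. Equality in (A.7) now forces $rr'=1$ almost everywhere. Therefore $u=v=z(v)$ almost surely. Conversely, the aligned uniform law has loss $\log M$ by the definition of $M$.

Exchanging the modalities gives the result for $\mathcal L^\leftarrow$, and averaging gives it for $\mathcal L^\infty$. ∎

### A.4 Proof of Theorem 3

The biases cancel in the identity

$$
t_{ij}+t_{ji}=t_{ii}+t_{jj}-\gamma(u_i-u_j)^\top(v_i-v_j). \tag{A.8}
$$

**Existence.** On a sublevel set of (4), the diagonal scores are bounded below and the off-diagonal scores are bounded above. By (A.8), all scores are then bounded. Shifting $b$ and $b'$ by opposite constants, we may take $b'_1=0$, which makes all biases bounded. A minimizer exists by compactness.

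**An aligned competitor.** Fix a minimizer, with scores $t_{ij}$. For any $Z\in\mathbb S^N$, the configuration $(Z,Z)$ with $b_i=b'_i=(\gamma-t_{ii})/2$ has scores

$$
\tilde t_{ij}=\tfrac12(t_{ii}+t_{jj})-\gamma(1-z_i^\top z_j).
$$

In particular, $\tilde t_{ii}=t_{ii}$. Convexity gives $\ell(t_{ij})+\ell(t_{ji})\ge2\ell\big(\tfrac12(t_{ij}+t_{ji})\big)$, and $\ell$ is strictly increasing. By (A.8), the competitor has no larger loss provided that

$$
\tfrac12(u_i-u_j)^\top(v_i-v_j)\le1-z_i^\top z_j\qquad\text{for all }i\ne j. \tag{A.9}
$$

Its loss is strictly smaller if one of these inequalities is strict. Taking distinct $z_i$ shows that no minimizer has all $v_j$ equal.

**Acute angles.** Fix $i$, $V$ and $b'$. Let $g(u)$ be the loss of row $i$ at $u_i=u\in\mathbb R^d$, minimized over $b_i$. The row loss is smooth and jointly convex in $(u,b_i)$. In $b_i$ it is coercive and has a positive second derivative. So $g$ is convex and differentiable.

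Stationarity in $b_i$ is the balance condition $\ell'(-t_{ii})=\sum_{j\ne i}\ell'(t_{ij})$. With the scores evaluated at $u$ and its optimal bias, this gives

$$
\nabla g(u)=\gamma\sum_{j\ne i}\ell'(t_{ij})(v_j-v_i).
$$

Since the $v_j$ are not all equal, $v_i^\top\nabla g(u)<0$ for all $u$. The vector $u_i$ minimizes $g$ on $\mathbb S$, so Lemma A.4 gives $u_i^\top v_i>0$.

**Alignment.** Write $(u_i+v_i)/2=r_iz_i$, with $z_i\in\mathbb S$ and $0<r_i\le1$. Lemma A.2 gives (A.9), so the competitor is also a minimizer. Hence the $z_i$ are not all equal, and every inequality in (A.9) is an equality.

For each $i$, choose $j$ with $z_j\ne z_i$. Equality in (A.9) and Lemma A.2 force $r_ir_j=1$. Thus $r_i=1$ and $u_i=v_i$. ∎

## References

- Alcala, J., Andreeva, R., Kobzar, V. A., Mixon, D. G., Na, S., Sule, S., & Xie, Y. (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
- Ball, K. (1997). An elementary introduction to modern convex geometry. *Flavors of Geometry*.
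- Bangachev, K., Bresler, G., Noman, I., & Polyanskiy, Y. (2025). Global minimizers of sigmoid contrastive loss. *NeurIPS*.
- Cai, Y., Zhang, Z., Liu, Y., & Shi, J. Q. (2026). The geometric mechanics of contrastive representation learning. arXiv:2601.19597.
- Cho, J., et al. (2024). Mini-batch optimization of contrastive loss. *TMLR*.
- Fahim, A., Murphy, A., & Fyshe, A. (2024). It's not a modality gap: Characterizing and addressing the contrastive gap. Preprint.
- Jiang, J., Zhou, J., Wang, P., Qu, Q., Mixon, D., You, C., & Zhu, Z. (2024). Generalized neural collapse for a large number of classes. *ICML*.
- Koromilas, P., et al. (2026). LoCA: Enabling multi-modality in geospatial location encoders. arXiv:2610.32894.
- Lee, C., Chang, J., & Sohn, J. (2024). Analysis of using sigmoid loss for contrastive learning. *AISTATS*.
- Leinster, T., & Meckes, M. (2016). Maximizing diversity in biology and beyond. *Entropy*, 18.
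- Li, Q., Xiao, H., Shen, L., Fan, W., Jia, X., & Huang, Y. (2026). Comparing classification and feature learning by analyzing their loss functions in normalized spaces with different scale factors. arXiv:2611.07741.
- Liang, W., Zhang, Y., Kwon, Y., Yeung, S., & Zou, J. (2022). Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*.
- Lu, J., & Steinerberger, S. (2022). Neural collapse under cross-entropy loss. *Applied and Computational Harmonic Analysis*, 59.
- Mager, F., Nassar, H., & Hansen, L. K. (2026). On the modality gap and the contrastive loss in multi-modal representation learning. arXiv:2607.10698.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.
- Radford, A., et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Wang, T., & Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
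- Zykov, A. A. (1949). On some properties of linear complexes. *Matematicheskii Sbornik*, 24.
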